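# An exponential lower bound for linear relaxations of the generalized assignment problem

Claude

*Autonomous unpublished manuscript*

In the generalized assignment problem, $n$ jobs must be divided among unrelated machines, at least total cost, so that no machine works for more than $T$ time units. Shmoys and Tardos showed that every solution of a small linear program can be rounded, with no increase in cost, to a schedule of makespan at most $2T$. We prove that the factor 2 cannot be reduced by any linear relaxation of subexponential size whose constraints are independent of the costs. For all fixed $\varepsilon>0$ and $\rho\ge 1$, there are instances with two processing times on which such a relaxation needs $2^{\Omega(n)}$ inequalities if its solutions can be rounded to makespan $(2-\varepsilon)T$ at no more than $\rho$ times their cost. Auxiliary variables are allowed, no complexity assumption is made, and the order of the exponent is optimal.

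For the same class of relaxations, we show that 2 is also the best factor for minimizing a weighted sum of cost and makespan, and that a bounded integrality gap for metric capacitated facility location requires exponential size.

*Key words:* Generalized assignment problem, unrelated parallel machines, extended formulations, integrality gaps.

## 1. Introduction

An instance of the generalized assignment problem consists of $n$ jobs, $m$ machines and a time bound $T$. Placing job $j$ on machine $i$ uses $p_{ij}$ units of that machine's time and costs $c_{ij}\ge 0$. A *schedule* places every job on one machine, and its *makespan* is the largest total time used on a machine. We seek the cheapest schedule of makespan at most $T$.

Lenstra, Shmoys and Tardos [11] obtained makespan $2T$ for the problem without costs by rounding a vertex of a linear program. Shmoys and Tardos [13] showed that every feasible point can be rounded to makespan $2T$, and that this can be done without increasing the cost. Their theorem therefore describes a single polytope that serves all cost functions. It has $O(mn)$ inequalities, it contains every schedule of makespan at most $T$, and it lies in the convex hull of the schedules of makespan at most $2T$. We ask how large a linear program must be to do better.

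Three kinds of lower bound are known. First, the configuration linear program has integrality gap 2, as shown by Verschae and Wiese [15] and by Ebenlendr, Krčál and Sgall [8]. Second, approximating the makespan within a factor less than $3/2$ is NP-hard [11]. Azar, Panigrahi and Vardi [2] have recently excluded every constant factor less than 2 under the Almost-Exponential Time Hypothesis, with a quasi-polynomial lower bound on the running time. Third, and closest to our work, Tiwary, Verdugo and Wiese [14] proved that a linear program describing exactly the schedules of makespan 2, for jobs of length 1 and 2, can require $2^{\Omega(n/\log n)}$ inequalities. This bound is unconditional, but it applies only to factors less than $3/2$, with the cost preserved exactly.

We prove an exponential lower bound for every factor less than 2. When the processing times are positive integers, the rounding of [13] gives makespan at most $2T-1$. We show that for every fixed integer $T\ge2$, reaching makespan $2T-2$ requires $2^{\Omega(n)}$ inequalities, even if the cost may grow by any constant factor. More generally, makespan $(2-\varepsilon)T$ with a cost factor of $\rho$ requires size exponential in $\varepsilon^{13}n/\rho^3$. As a consequence, the factor 2 obtained in [13] for a weighted sum of cost and makespan is also optimal for relaxations of subexponential size. The same proof applies to capacitated facility location.

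Our costs are built from a small example of the kind used against configuration linear programs [3, 8, 15]. We pad the example with jobs and machines that balance each other, and we let the costs determine where its parts lie. The analysis starts from the factorization theorem of Yannakakis [16], in the setting of Braun, Fiorini, Pokutta and Steurer [5]. The idea of hiding one block among many similar ones comes from Rothvoss's bound for the matching polytope [12]. We use it in an information-theoretic form, as do Braun and Pokutta [6] and Göös, Jain and Watson [9], and we combine it with the cut-and-paste identity of communication complexity [4, 7]. The new step is a subadditivity argument, which shows that a small relaxation behaves as if it could use a fraction of an indivisible block.

As is usual for extended formulations, the constraints may depend arbitrarily on the processing times and on $T$, but not on the costs. Some such restriction is necessary, since a program tailored to the costs could simply record the optimal value. Our results do not bound the running time of general algorithms.

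## 2. The main result

We identify a schedule with its incidence vector $x\in\{0,1\}^{m\times n}$, and call it a *$T$-schedule* if its makespan is at most $T$. For $r\ge1$, a *relaxation of size $r$* is a set

$$Q=\{x:\ \text{there is a } y \text{ with } Ax+By\le d,\ A'x+B'y=d'\}$$

that is defined by at most $r$ inequalities and contains every $T$-schedule. The numbers of variables and equations are unrestricted. The cost of a point $x$ is $c\cdot x=\sum_{i,j}c_{ij}x_{ij}$.

The instance $I(h,T)$ consists of $h$ identical *cells*. Each cell contains one *fast* machine, $T$ *plain* machines, one *long* job and $T$ *short* jobs, so $m=n=h(T+1)$. A short job takes time 1 on the fast machine of its own cell. All other processing times are $T$.

**Theorem 2.1.** *Let $T\ge2$, $\rho\ge1$ and $r\ge1$ be integers, and let $h\ge 10^8\rho^3T^{12}\ln(r+1)$. For every relaxation $Q$ of size $r$ for $I(h,T)$, there are costs $c_{ij}\in\{0,1\}$ such that $Q$ contains a point of cost less than 1, whereas every schedule of makespan at most $2T-2$ has cost at least $\rho$.*

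We first describe the costs. Let $q=\rho T$. A *coloring* of a set of cells makes each job and machine either white or one of the colors $0,1,\dots,q$. We require that the fast machine and the short jobs of a cell be colored alike, and that they not have color 0. Given a coloring, set $c_{ij}=0$ in the following cases, and $c_{ij}=1$ otherwise:

- $j$ is white;
- $i$ is a plain machine of the same color as $j$;
- $j$ is short and $i$ is the fast machine of its cell;
- $j$ is a long job of color 0 and $i$ is a fast machine that is not white.

The *surplus* of color $a$ is the number of long jobs of color $a$ minus the number of plain machines of color $a$. A colored set of cells is a *block of charge $z$*, where $z$ is an integer, if color 0 has surplus $z\rho$ and each of the colors $1,\dots,q$ has surplus $-z$.

**Lemma 2.2.** *If $I(h,T)$ is colored with charge 1, then every schedule of makespan at most $2T-2$ has cost at least $\rho$.*

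**Proof.** No machine receives two jobs of length $T$. In particular, each plain machine receives at most one job. For $a=1,\dots,q$, let $t_a$ be the number of long jobs of color 0 placed on fast machines of color $a$. Since color 0 has surplus $\rho$, at least $\rho-\sum_a t_a$ jobs of color 0 incur a cost.

A fast machine that receives a long job can keep at most $T-2$ of its own short jobs. Hence at least $2t_a$ short jobs of color $a$ are away from their fast machines. These jobs, and the long jobs of color $a$, avoid a cost only on plain machines of color $a$. There is only one more such machine than there are long jobs of color $a$. So if $t_a\ge1$, then at least $2t_a-1\ge t_a$ jobs of color $a$ incur a cost. Summing over all colors proves the lemma. □

A *schedule of a block* places the jobs of the block on the machines of the block, with makespan at most $T$. In the *standard schedule*, each cell puts its long job on its fast machine and its $k$th short job on its $k$th plain machine. We write $c(B)$ for the cost of the standard schedule of a block $B$.

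**Lemma 2.3.** *Blocks have the following properties.*

(i) *Charges add under disjoint union. Schedules of disjoint blocks combine to a schedule of their union, and their costs add. Permuting the cells maps schedules to schedules and preserves costs and charges.*

(ii) *An entirely white block has charge 0, and all of its schedules have cost 0.*

(iii) *Every block of charge 0 has a schedule of cost 0.*

**Proof.** Parts (i) and (ii) follow from the definitions. For (iii), put every short job on its own fast machine. For each $a=0,\dots,q$, match the long jobs of color $a$ with the equally many plain machines of color $a$. There are more plain machines than long jobs, so each white long job can be given a white plain machine of its own. □

If a block $D$ has charge $T$, then "one $T$th of $D$" has charge 1 and cost $c(D)/T$. The next theorem says that a small relaxation cannot rule out this value. We prove it in Section 3, using nothing about the scheduling problem beyond Lemma 2.3 and the fact that costs are nonnegative and linear.

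**Theorem 2.4.** *Let $T\ge 2$. Suppose that there are blocks $B_+$, $B_-$ and $D$ of charges $1$, $-1$ and $T$, each with at most $w$ cells and with a standard schedule of cost at most $w$. Let $0<\theta\le1$ and $h\ge10^8w^3T^9\theta^{-2}\ln(r+1)$. Then for every relaxation $Q$ of size $r$ for the instance with $h$ cells, there is a coloring of charge 1 under which $Q$ contains a point of cost less than $c(D)/T+\theta$.*

**Proof of Theorem 2.1.** We construct the three blocks. Everything not mentioned is white.

The block $B_+$ has $\rho$ cells. Its long jobs have color 0, and its $q$ plain machines have the colors $1,\dots,q$. It has charge 1, and $c(B_+)=\rho$.

The block $B_-$ has $q$ cells. Its long jobs have the colors $1,\dots,q$, and $\rho$ of its plain machines have color 0. It has charge $-1$, and $c(B_-)=q$.

The block $D$ has $q$ cells. In the $a$th cell the long job has color 0, and all other jobs and machines have color $a$. Color 0 has surplus $q=T\rho$ and every other color has surplus $-T$, so $D$ has charge $T$. Moreover, $c(D)=0$.

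Now apply Theorem 2.4 with $w=\rho T$ and $\theta=1$, and then Lemma 2.2. □

**Remark.** Theorem 2.1 is sharp in two respects. First, $2T-2$ cannot be replaced by $2T-1$. In the load estimate of [13, Theorem 2.1], the step that adds the last node of a machine is a strict inequality when processing times are positive. That rounding therefore gives makespan less than $2T$.

Second, for fixed $T$ and $\rho$ the exponent has the right order (cf. [14]). Form a network whose nodes are the pairs $(i,S)$, where $0\le i\le m$ and $S$ is a set of jobs. Join $(i-1,S)$ to $(i,S')$ if $S\subseteq S'$ and the jobs of $S'\setminus S$ fit on machine $i$ in time $T$. The unit flows from $(0,\emptyset)$ to $(m,\{1,\dots,n\})$ project onto the convex hull of the $T$-schedules, and they are described by at most $m3^n$ inequalities.

Since our costs are 0 or 1, the theorem also survives the device, used in [13], of fixing $x_{ij}=0$ whenever $c_{ij}$ exceeds the budget $C$. For $C=1$ no variable is fixed, and the relaxation is feasible.

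**Corollary 2.5.** *Let $0<\varepsilon\le1$, $\rho\ge1$ and $T=\lceil2/\varepsilon\rceil$, and let $Q$ be a relaxation of size $r$ for $I(h,T)$. Suppose that for all nonnegative costs $c$ and all $x\in Q$, there is a schedule of makespan at most $(2-\varepsilon)T$ and cost at most $\rho\,c\cdot x$. Then $\ln(r+1)=\Omega(\varepsilon^{13}n/\rho^3)$, with an absolute implied constant.*

**Proof.** We have $(2-\varepsilon)T\le2T-2$, so the conclusion of Theorem 2.1 fails for $\lceil\rho\rceil$. Therefore $n/(T+1)=h<10^8\lceil\rho\rceil^3T^{12}\ln(r+1)$. □

## 3. Subadditivity in small relaxations

This section proves Theorem 2.4. Put $\eta=c(D)/T+\theta$, and write $c_\ell$ for the costs given by a coloring $\ell$. We assume that $c_\ell\cdot x\ge\eta$ for every $x\in Q$ and every coloring $\ell$ of charge 1, and derive a contradiction.

For each $T$-schedule $\sigma$, fix values of the auxiliary variables that witness $\sigma\in Q$. Let $a_1(\sigma),\dots,a_r(\sigma)$ be the resulting slacks in the inequalities, and let $a_0(\sigma)=1$. By Farkas' lemma, each coloring $\ell$ of charge 1 has multipliers $b_0(\ell),\dots,b_r(\ell)\ge0$ such that

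$$c_\ell\cdot\sigma-\eta=\sum_{k=0}^r a_k(\sigma)\,b_k(\ell)\qquad\text{for every $T$-schedule }\sigma. \tag{1}$$

We now lay out the cells. The *main part* consists of the following disjoint blocks:

- the block $D$, and a block $E$ made of $T-1$ copies of $B_-$;
- copies $K_1,\dots,K_T$ of $B_+$;
- for each $s=0,\dots,T+1$, a copy $P^s$ of $B_+$ and copies $M^s_0,\dots,M^s_T$ of $B_-$.

For $i=0,\dots,T$ and $s=0,\dots,T+1$, define

$$K_0=D\cup E,\qquad H=E\cup K_1\cup\dots\cup K_T,\qquad L^s_i=K_i\cup P^s\cup M^s_i,\qquad F^s=\bigcup_{i=0}^T L^s_i .$$

We call the blocks $K_i$, $H$, $P^s$, $L_i^s$ and $F^s$ *cores*. Every core has charge 1. Every core lies in some $F^s$, and so has at most $(3T+2)w\le4Tw$ cells and standard cost at most $4Tw$. The cores $K_0,\dots,K_T$ partition $H\cup D$, and hence

$$c(H)-\eta=\sum_{i=0}^T\bigl(c(K_i)-\eta\bigr)+T\theta. \tag{2}$$

We shall show that the left side of (2) exceeds the sum on the right by less than $T\theta$.

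Let $\mathcal A$ be the family of all blocks

$$F^s\setminus H,\qquad F^s\setminus L^s_i,\qquad L_i^s\setminus P^s,\qquad L^s_i\setminus K_i .$$

It has at most $(T+2)(3T+4)\le10T^2$ members, each of charge 0 and with at most $4Tw$ cells. For each $A\in\mathcal A$, use Lemma 2.3(iii) to fix a schedule of cost 0, which we call the *free schedule* of $A$. Let

$$N=\bigl\lceil3\cdot10^5\,w^2T^6\theta^{-2}\ln(r+1)\bigr\rceil .$$

Outside the main part, reserve $2N$ disjoint copies of each $A\in\mathcal A$. Each copy is governed by its own fair coin, and all coins are independent.

- There are $N$ *schedule copies*. Such a copy is white, and its coin chooses between the standard schedule and the free schedule of $A$.
- There are $N$ *color copies*. Such a copy uses the free schedule of $A$, and its coin chooses between the white coloring and the coloring of $A$.

The main part and the copies occupy at most $8T^2w+80NT^3w\le h$ cells. Any remaining cells are white and use the standard schedule. By Lemma 2.3, the cells outside the main part have charge 0 and cost 0 for every outcome of the coins.

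Let $\sigma$ be a schedule of the main part, and let $\ell$ be a coloring of the main part with charge 1. The coins extend them to a random $T$-schedule $\hat\sigma$ and a random coloring $\hat\ell$ of the whole instance. Note that $\hat\sigma$ and $\hat\ell$ are independent. We define a nonnegative vector $v(\sigma,\ell)$, with one coordinate for each permutation $\gamma$ of the $h$ cells and each $k=0,\dots,r$, by

$$v(\sigma,\ell)_{\gamma,k}=\frac1{h!}\;\mathbb E\bigl[a_k(\gamma\hat\sigma)\bigr]\;\mathbb E\bigl[b_k(\gamma\hat\ell)\bigr].$$

Throughout, $\|\cdot\|$ is the sum of the absolute values of the coordinates. Products, minima and maxima of vectors are taken coordinatewise. By (1) and Lemma 2.3(i),

$$\|v(\sigma,\ell)\|=c_\ell\cdot\sigma-\eta. \tag{3}$$

Each coordinate of $v(\sigma,\ell)$ is a function of $\sigma$ times a function of $\ell$, and so

$$v(\sigma,\ell)\,v(\sigma',\ell')=v(\sigma,\ell')\,v(\sigma',\ell). \tag{4}$$

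Let $\sigma_0$ be the standard schedule of the main part. For $A\in\mathcal A$, let $\sigma_A$ use the free schedule on $A$ and the standard schedule elsewhere. For a core $K$, let $\ell_K$ keep the colors of $K$ and make the rest of the main part white. Put $v_K=v(\sigma_0,\ell_K)$, so that $\|v_K\|=c(K)-\eta$. Finally, put

$$\delta=4Tw\sqrt{\frac{8\ln(r+1)}{N+1}} .$$

Since $8\cdot192^2<3\cdot10^5$, our choice of $N$ gives

$$\delta<\frac{\theta}{48T^2}. \tag{5}$$

**Lemma 3.1.** *If $K$ is a core and $A\in\mathcal A$ is disjoint from $K$, then*

$$\|v_K-v(\sigma_A,\ell_K)\|\le\delta\qquad\text{and}\qquad\|v(\sigma_A,\ell_K)-v(\sigma_A,\ell_{K\cup A})\|\le\delta,$$

*where $\ell_{K\cup A}$ keeps the colors of $K\cup A$ and is otherwise white.*

**Proof.** For the first inequality, consider the following experiment. Color the main part by $\ell_K$, and let a new fair coin $\xi_0$ choose between $\sigma_0$ and $\sigma_A$. Toss all the other coins to obtain $\hat\sigma$ and $\hat\ell$, and independently choose a uniform permutation $\gamma$. Since $A$ is white under $\ell_K$, the cost is $c(K)$ for every outcome.

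Let $S=c(K)-\eta$, so that $0\le S\le4Tw$. If $S=0$, then both vectors vanish by (3). Otherwise, choose $k$ with probability $a_k(\gamma\hat\sigma)\,b_k(\gamma\hat\ell)/S$. These probabilities sum to 1 by (1). The distributions of $(\gamma,k)$ given the two values of $\xi_0$ are

$$\pi_0=v_K/S\qquad\text{and}\qquad\pi_1=v(\sigma_A,\ell_K)/S .$$

Let $\xi_1,\dots,\xi_N$ be the coins of the schedule copies of $A$. The variables $\xi_0,\dots,\xi_N,\gamma$ are independent. Measuring mutual information with natural logarithms, we therefore have

$$\sum_{j=0}^N \mathrm I(\xi_j;\gamma,k)\le \mathrm I(\xi_0,\dots,\xi_N;\gamma,k)=\mathrm I(\xi_0,\dots,\xi_N;k\mid\gamma)\le\ln(r+1).$$

We claim that the terms on the left are equal. Let $\tau$ be the permutation that exchanges $A$ with its $j$th schedule copy, cell by cell. Both sets of cells are white, so $\tau$ fixes $\hat\ell$. Its effect on $\hat\sigma$ is the same as that of exchanging $\xi_0$ and $\xi_j$. Thus, exchanging these two coins and replacing $\gamma$ by $\gamma\tau$ leaves $(\gamma\hat\sigma,\gamma\hat\ell)$ unchanged. It also preserves the joint distribution of the coins and the permutation. Hence $(\xi_0,\gamma,k)$ and $(\xi_j,\gamma\tau,k)$ have the same distribution, which proves the claim.

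It follows that $\mathrm I(\xi_0;\gamma,k)\le\ln(r+1)/(N+1)$. This mutual information is the average of the relative entropies of $\pi_0$ and $\pi_1$ with respect to $(\pi_0+\pi_1)/2$. By Pinsker's inequality it is at least $\|\pi_0-\pi_1\|^2/8$. Therefore $S\|\pi_0-\pi_1\|\le\delta$, as required.

For the second inequality, use the schedule $\sigma_A$ on the main part, and let $\xi_0$ choose between $\ell_K$ and $\ell_{K\cup A}$. Both colorings have charge 1. The cost is again $c(K)$ for every outcome, because $A$ uses its free schedule. Let $\xi_1,\dots,\xi_N$ be the coins of the color copies of $A$. Exchanging $A$ with its $j$th color copy fixes $\hat\sigma$, and acts on $\hat\ell$ by exchanging $\xi_0$ and $\xi_j$. The same calculation now applies. □

For nonnegative vectors $u$ and $u'$, let $\Delta(u,u')=\|(u-u')^+\|$. This quantity satisfies the triangle inequality, and

$$\Delta(u,u')-\Delta(u',u)=\|u\|-\|u'\|. \tag{6}$$

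The next lemma shows that the vectors $v_K$ approximately respect inclusions and intersections of cores.

**Lemma 3.2.** *Let $K$ be a core, and let $A\in\mathcal A$ be disjoint from $K$, with $K\cup A$ a core.*

(i) *We have $\Delta(v_K,v_{K\cup A})\le2\delta$.*

(ii) *If $B\in\mathcal A$ is disjoint from $K\cup A$, and $K\cup B$ is a core, then $\Delta(\min\{v_{K\cup A},v_{K\cup B}\},v_K)\le6\delta$.*

**Proof.** (i) Fix a coordinate, and let $x,y,z,z'$ be its values in $v_K$, $v_{K\cup A}$, $v(\sigma_A,\ell_K)$ and $v(\sigma_A,\ell_{K\cup A})$, respectively. By (4), $yz=xz'$. We claim that

$$(x-y)^+\le|x-z|+|z-z'| .$$

This is clear if $z=0$. If $z>0$, then $x-y=\lambda x$, where $\lambda=(z-z')/z\le1$. There is nothing to prove if $\lambda\le0$, and otherwise $\lambda x\le|x-z|+\lambda z=|x-z|+|z-z'|$. Now sum over the coordinates and apply Lemma 3.1.

(ii) By (4),

$$v(\sigma_B,\ell_{K\cup A})\;v(\sigma_A,\ell_{K\cup B})=v(\sigma_A,\ell_{K\cup A})\;v(\sigma_B,\ell_{K\cup B}).$$

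So in each coordinate, the smaller factor on the left is at most the larger factor on the right. By Lemma 3.1, the factors on the left are within distance $\delta$ of $v_{K\cup A}$ and $v_{K\cup B}$, respectively, and each factor on the right is within $2\delta$ of $v_K$. Making these four replacements introduces a total error of at most $6\delta$. □

**Proof of Theorem 2.4.** For each $s$, let $g^s=\max_i v_{L_i^s}$. We first show that $v_H$ is approximately bounded by $g^s$.

In any coordinate, each of the $T+1$ vectors $v_{L^s_i}$, other than a largest one, equals its minimum with that largest one. Hence

$$\sum_{i=0}^Tv_{L^s_i}\le g^s+T\,v_{P^s}+\sum_{i<j}\bigl(\min\{v_{L^s_i},v_{L^s_j}\}-v_{P^s}\bigr)^+ .$$

By Lemma 3.2(ii) with $K=P^s$, each term of the last sum has norm at most $6\delta$. The blocks $L_i^s\setminus P^s$ partition $F^s\setminus P^s$, so (3) gives

$$\sum_{i=0}^T\|v_{L^s_i}\|-T\|v_{P^s}\|=c(F^s)-\eta=\|v_{F^s}\|.$$

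Therefore $\|g^s\|\ge\|v_{F^s}\|-3T(T+1)\delta$. On the other hand, applying Lemma 3.2(i) to each inclusion $L^s_i\subset F^s$ gives $\Delta(g^s,v_{F^s})\le2(T+1)\delta$. It follows from (6) that $\Delta(v_{F^s},g^s)\le(T+1)(3T+2)\delta$. Lemma 3.2(i) also gives $\Delta(v_H,v_{F^s})\le2\delta$, and so $\Delta(v_H,g^s)\le3(T+2)^2\delta$.

Let $g=\min_s g^s$. Summing over the $T+2$ values of $s$, we obtain

$$\Delta(v_H,g)\le3(T+2)^3\delta. \tag{7}$$

There are only $T+1$ values of $i$. So in each coordinate there are $s<s'$ for which the maxima defining $g^s$ and $g^{s'}$ are attained by the same $i$. Consequently,

$$g\le\sum_{i=0}^Tv_{K_i}+\sum_{i=0}^T\sum_{s<s'}\bigl(\min\{v_{L^s_i},v_{L^{s'}_i}\}-v_{K_i}\bigr)^+ .$$

By Lemma 3.2(ii) with $K=K_i$, each term of the double sum has norm at most $6\delta$. The double sum thus has norm at most $3(T+2)^3\delta$. Together with (7), this yields

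$$\|v_H\|\le\sum_{i=0}^T\|v_{K_i}\|+6(T+2)^3\delta .$$

By (2) and (3), we conclude that $T\theta\le6(T+2)^3\delta\le48T^3\delta$. This contradicts (5). □

Identity (4) depends on the constraints being linear. We do not know whether an exponential bound also holds for semidefinite relaxations.

## 4. The weighted sum of cost and makespan

Shmoys and Tardos [13, Section 4] also minimize the cost plus $\mu$ times the makespan, for a given $\mu>0$. Their method uses one linear program for each trial makespan $t$, and has the following general form.

For each $t>0$, let $R_t$ be a set of pairs $(x,\tau)$ defined by a linear system that is independent of the costs, with auxiliary variables allowed. We require that $R_t$ contain $(x,\tau)$ whenever $x$ is a schedule of makespan $\tau\le t$. Put

$$f(t)=\inf\{c\cdot x+\mu\tau:(x,\tau)\in R_t\},\qquad \Lambda=\inf_{t>0}\ \max\{f(t),\mu t\}.$$

Taking $t$ to be the makespan of an optimal schedule shows that $\Lambda$ is a lower bound on the optimum. For the programs of [13], rounding gives a schedule of value at most $f(t)+\mu t$, so the optimum is at most $2\Lambda$. Their result allows variable processing times. We show that the factor 2 cannot be reduced even when the processing times are fixed.

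**Theorem 4.1.** *Let $T\ge2$ and $r\ge1$ be integers, let $\mu=1$, and let $h\ge8\cdot10^8\,T^{15}\ln(r+2)$. If the system defining $R_T$ for $I(h,T)$ has at most $r$ inequalities, then there are costs $c_{ij}\in\{0,1\}$ for which $\Lambda\le T+1$ and the optimum is at least $2T-1$.*

**Proof.** The set $\{x:(x,\tau)\in R_T\text{ for some }\tau\le T\}$ is a relaxation of size $r+1$. Apply Theorem 2.1 to it with $\rho=2T$. For the resulting costs we have $f(T)<T+1$, and so $\Lambda\le T+1$. Every schedule has either makespan at least $2T-1$ or cost at least $2T$. □

The ratio $(2T-1)/(T+1)$ tends to 2. Hence every fixed factor less than 2 requires programs of size $2^{\Omega(n)}$.

## 5. Capacitated facility location

In metric capacitated facility location, we open facilities and assign clients of unit demand to open facilities within their capacities. The cost is the sum of the opening costs and the assignment distances. An, Singh and Svensson [1] gave a relaxation of exponential size with a constant integrality gap. Kolliopoulos and Moysoglou [10] proved lower bounds for a restricted class of extended formulations. Theorem 2.4 gives a bound for all formulations that are independent of the costs.

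We represent a solution by its 0–1 vector of opening and assignment variables. A relaxation is defined as in Section 2 and must contain all these vectors. Its constraints may depend on the capacities, but not on the distances or the opening costs. Let $J(h,T)$ consist of $h$ cells, each with $T$ clients, $T$ *small* facilities of capacity 1, and one *large* facility of capacity $T$.

**Theorem 5.1.** *Let $T\ge2$ and $r\ge1$ be integers, and let $h\ge10^8T^{11}\ln(r+1)$. For every relaxation $Q$ of size $r$ for $J(h,T)$, there are opening costs in $\{0,1\}$ and a placement of the clients and facilities at two points at distance 1, such that every solution has cost at least 1, while $Q$ contains a point of cost less than $2/T$.*

**Proof.** Color each client and facility red or white, according to the point at which it lies. Opening a red large facility costs 1, and all other facilities are free to open. The charge of a colored set of cells is the number of red clients minus the number of red small facilities. If the charge is 1, then every solution either opens a red large facility or sends a red client to a white facility, and so has cost at least 1.

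Solutions now take the place of $T$-schedules. The standard solution serves the clients of each cell from its large facility. Properties (i) and (ii) of Lemma 2.3 are immediate. For (iii), a block of charge 0 has as many clients as small facilities in each of the two colors. Matching them, with all large facilities closed, costs nothing. The proof of Theorem 2.4 therefore applies unchanged.

Take three single cells, white except as follows. The cell $B_+$ has one red client, and $B_-$ has one red small facility. In $D$, all $T$ clients and the large facility are red. The charges are $1$, $-1$ and $T$, and the standard solutions cost $1$, $0$ and $1$. Theorem 2.4, with $w=1$ and $\theta=1/T$, gives the result. □
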